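# The Power of Adaptive Sampling in Finite Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling is widely used in surveys, experiments, and active learning. We determine how much it can improve the worst-case root mean squared error for estimating linear summaries of a finite population. For bounded outcomes, and more generally for every quadratically convex class, a non-adaptive design with a linear estimator is within a factor of 6 of every adaptive procedure with the same sample size. This holds for every estimand and under every matroid constraint on the sample. Under arbitrary subadditive sampling costs, adaptivity cannot improve a polynomial rate of convergence. We then determine the largest gain from $k$ adaptive observations on the $\ell_p$ ball for every $p$. Up to logarithms and a constant factor in the sample size, it is $k^{\theta(p)}$, where $\theta(p)=(p-1)/(2p)$ for $1\le p\le 4/3$, $\theta(p)=(p-1)(2-p)/p^2$ for $4/3\le p\le2$, and $\theta(p)=0$ for $p\ge2$. Thus the gain is unbounded exactly when $1<p<2$, and the largest exponent is $1/8$.

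## 1. Introduction

An analyst who can afford only a few measurements must decide where to take them. A statistical agency chooses which households to interview. An experimenter chooses which treatment each subject receives, and thereby which potential outcome is revealed. A learning algorithm chooses which examples to have labelled. These choices may be made in advance, or *adaptively*, in the light of earlier outcomes. Adaptive designs take longer to run and are harder to analyze, so one would like to know what they can achieve in return.

The problem we study is specified by a class $\mathcal X\subset\mathbb R^n$ containing the unknown outcome vector $x$, a linear estimand $Bx$, and a constraint on the set of coordinates that may be observed. The outcomes are fixed, and all randomness comes from the analyst. We ask by what factor adaptivity can reduce the minimax error.

Whether adaptivity helps randomized algorithms on linear problems was a long-standing question (Novak, 1996). Heinrich (2024a,b) showed that it can, using either a non-Euclidean loss or a mixed norm on the outcomes. To our knowledge, the question has remained open in the standard statistical setting of squared Euclidean loss and outcomes that are bounded or have a bounded moment. Two difficulties arise there.

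**Bounded priors.** Under a Gaussian prior, the posterior covariance does not depend on the observed values, so adaptivity is useless. A Gaussian prior is not supported on $\mathcal X$, however. Shrinking it until it fits in a cube costs a logarithmic factor. Clipping it makes the posterior covariance depend on the data, which an adaptive design may exploit.

**Heavy tails.** If only a moment of order $p<2$ is bounded, the outcomes can concentrate on a small unknown part of the population. An adaptive design may locate this part, and the value of doing so has to be bounded for all estimands at once.

In this work, we resolve both difficulties. Our contributions are as follows.

1. For quadratically convex classes, which include all $\ell_p$ balls with $2\le p\le\infty$, adaptivity gains at most a factor of 6 under a sample size constraint or any other matroid constraint (cf. Theorem 1).
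2. For the same classes and arbitrary constraints, we prove an inequality that converts adaptive procedures into non-adaptive ones (cf. Theorem 3). It implies that polynomial rates coincide under every subadditive cost (cf. Corollary 4).
3. For $1\le p<2$, we find the exact exponent of the largest gain (cf. Theorem 5).

None of the constants depends on the population size or on the estimand.

Section 1.1 discusses earlier work, and Section 2 fixes the setting. Sections 3 and 4 state the results, and Section 5 describes applications. All proofs are in the appendices.

### 1.1 Related Work

**Adaption in information-based complexity.** The closest results are those of Heinrich. For vector-valued means, viewed as maps from $\ell_p$ to $\ell_q$ with $2<p<q$, Heinrich (2024a) obtains gains up to $k^{1/8}$, ignoring logarithms. For scalar means on mixed-norm balls, Heinrich (2024b) obtains gains up to $k^{1/4}$. These results concern particular operators, whereas our upper bounds cover all operators into a Euclidean space. Our separating example borrows his two-stage strategy of probing blocks and then reallocating the sample.

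A parallel literature allows arbitrary linear measurements. There, Novak (1992) treats operators between Hilbert spaces, Kunsch et al. (2023) and Kunsch and Wnuk (2024) establish large gains, and Krieg et al. (2024, 2026) prove general polynomial upper bounds. Those bounds do not transfer to our setting, where the non-adaptive procedure must also read coordinates.

**Worst-case analysis of sampling designs.** Minimax theory for finite populations includes the classical work of Bickel and Lehmann (1981) and recent results on totals and treatment effects (Aronow and Lopatto, 2026; Hull, 2026; Karwa and Airoldi, 2026). Chen et al. (2020) compute nearly optimal linear weights for any given non-adaptive design through a semidefinite relaxation. We use their relaxation, but optimize over the design and compare with adaptive procedures.

**Gaussian lower bounds.** That adaptivity does not help under Gaussian priors is classical (Wasilkowski and Woźniakowski, 1984). Truncated Gaussian priors give worst-case bounds in Heinrich (1992) and, with a logarithmic loss, in Juditsky and Nemirovski (2018). We clip each coordinate at a constant number of standard deviations and then control the effect of the clipped coordinates.

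## 2. Preliminaries

### 2.1 Sampling Procedures

Let $\mathcal H$ be a Euclidean space, and let $B:\mathbb R^n\to\mathcal H$ be linear with columns $b_1,\dots,b_n$. A *procedure* draws a random seed and reads coordinates of $x$ one at a time. The next index, the decision to stop, and the final estimate $\hat\mu\in\mathcal H$ are measurable functions of the seed and the values read so far. We write $A\subset[n]:=\{1,\dots,n\}$ for the set of indices read. The procedure is *non-adaptive* if $A$ depends only on the seed.

A *constraint* is a family $\mathcal A$ of subsets of $[n]$ that contains $\emptyset$. A procedure is *feasible* if $A\in\mathcal A$ for every seed and every $x\in\mathcal X$. The minimax error is
$$
R_{\rm ad}(\mathcal A):=\inf\ \sup_{x\in\mathcal X}\big(\mathbb E\|\hat\mu-Bx\|^2\big)^{1/2},
$$
with the infimum taken over feasible procedures. Restricting it to non-adaptive procedures defines $R_{\rm non}(\mathcal A)$. For $\mathcal A=\{A:|A|\le k\}$ we write $R_{\rm ad}(k)$ and $R_{\rm non}(k)$.

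Section 3 uses the following condition, known as quadratic convexity (Donoho et al., 1990).

**Assumption 1.** $\mathcal X=\{x:(x_1^2,\dots,x_n^2)\in\mathcal T\}$, where $\mathcal T\subset[0,\infty)^n$ is nonempty, compact, convex, and closed under decreasing coordinates.

Boxes, weighted $\ell_p$ balls with $p\ge2$, and their intersections all satisfy Assumption 1.

### 2.2 Linear Schemes and Gram Matrices

A *linear scheme* consists of a random set $A$ and square-integrable random weights $w_i\in\mathcal H$, drawn without reference to $x$, with $w_i=0$ for $i\notin A$. Its estimate is $\sum_iw_ix_i$.

The same weights can be applied to outcomes $v_i$ in a Hilbert space. The mean squared error then depends on the outcomes only through their Gram matrix $K_{ij}=\langle v_i,v_j\rangle$:
$$
Q(K):=\mathbb E\Big\|\sum_i(b_i-w_i)\otimes v_i\Big\|^2=\sum_{i,j}K_{ij}\,\mathbb E\langle b_i-w_i,b_j-w_j\rangle . \tag{1}
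$$
Tensors carry the Hilbert–Schmidt norm. An expansion of this kind is used by Muandet et al. (2021) to analyze weighted embeddings of counterfactual distributions, and (1) is the objective in the relaxation of Chen et al. (2020).

Under Assumption 1, let $\mathcal K$ be the set of positive semidefinite matrices with diagonal in $\mathcal T$, and define
$$
L(\mathcal A):=\inf\ \max_{K\in\mathcal K}Q(K)^{1/2},
$$
with the infimum taken over linear schemes with $A\in\mathcal A$. Since $xx^\top\in\mathcal K$ for $x\in\mathcal X$, we have $R_{\rm ad}(\mathcal A)\le R_{\rm non}(\mathcal A)\le L(\mathcal A)$.

## 3. Non-adaptive Simulation of Adaptive Designs

To remove adaptivity, we run the adaptive procedure on simulated outcomes and record which units it requests. The resulting design does not depend on the real outcomes. The results below show that accurate weights exist for designs built in this way.

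### 3.1 Sample Sizes and Quotas

We first consider constraints given by the independent sets of a matroid. Examples are a bound on the sample size, quotas on disjoint strata, and nested quotas. The proof is in Appendix B.1.

**Theorem 1 (Matroid constraints).** *Suppose that Assumption 1 holds and that $\mathcal A$ is the family of independent sets of a matroid on $[n]$. Then, for every $B$,*
$$
R_{\rm non}(\mathcal A)\le L(\mathcal A)\le 6\,R_{\rm ad}(\mathcal A).
$$

**Remark 2.**

- Both sides use the same constraint. In particular, $R_{\rm non}(k)\le6R_{\rm ad}(k)$ for every $k$.
- The Euclidean loss cannot be replaced by an arbitrary norm, since the examples of Heinrich (2024a) satisfy Assumption 1. Theorem 5 shows that Assumption 1 cannot be dropped either.

### 3.2 General Constraints

For two constraints, let $\mathcal A\vee\mathcal A':=\{A\cup A':A\in\mathcal A,\ A'\in\mathcal A'\}$. The next result assumes nothing about their structure. It is proved, together with its corollary, in Appendix B.2.

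**Theorem 3 (Simulation inequality).** *Suppose that Assumption 1 holds. For every $B$, all constraints $\mathcal A,\mathcal A'$, and every $M>0$,*
$$
L(\mathcal A\vee\mathcal A')\le M\,R_{\rm ad}(\mathcal A)+e^{-M^2/4}L(\mathcal A').
$$

Call a cost $c:2^{[n]}\to[0,\infty]$ *subadditive* if $c(\emptyset)=0$ and $c(A\cup A')\le c(A)+c(A')$. Write $\mathcal A_k:=\{A:c(A)\le k\}$.

**Corollary 4 (Convergence rates).** *Suppose that Assumption 1 holds and that $c$ is subadditive. Let $\psi:(0,\infty)\to(0,\infty)$ satisfy $\psi(k/2)\le\Lambda\psi(k)$ for all $k>0$ and some $\Lambda\ge1$. If $R_{\rm ad}(\mathcal A_k)\le\psi(k)$ for all $k>0$, then*
$$
L(\mathcal A_k)\le4\Lambda\sqrt{\log(2\Lambda)}\;\psi(k)\qquad\text{for all }k>0 .
$$

For example, an adaptive rate $k^{-s}$ is also attained non-adaptively, up to a factor that depends only on $s$.

## 4. Analysis under Low Moments

We now let $\mathcal X$ be the unit ball of $\ell_p^n$ with $1\le p<2$. After rescaling, this is a bound on the $p$-th moment of the population. Define
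$$
\alpha:=1-\frac1p,\qquad\beta:=\frac1p-\frac12,\qquad\gamma:=\min(\alpha,\beta),
$$
and
$$
\theta(p):=\begin{cases}\alpha/2,&1\le p\le4/3,\\ 2\alpha\beta,&4/3\le p<2.\end{cases}
$$
Since $\alpha+\beta=1/2$, we have $\theta(p)=\alpha\gamma/(\alpha+\gamma)$ for $p>1$. The following theorem is proved in Appendix C.

**Theorem 5 (Exact exponent).** *Let $1\le p<2$. There is a constant $C_p$ with the following properties.*

*(i) For all $n$, $B$, and integers $k\ge1$,*
$$
R_{\rm non}(3k)\le C_p\,k^{\theta(p)}\sqrt{\log(2k)}\;R_{\rm ad}(k).
$$
*The logarithm can be omitted if $p=1$ or $p\ge4/3$.*

*(ii) If $p>1$, then for every sufficiently large $k$ there exist $n$ and $B$ such that*
$$
R_{\rm non}(3k)\ge1/\sqrt2,\qquad R_{\rm ad}(k)\le C_p\,k^{-\theta(p)}\log^2k .
$$

**Remark 6.** To interpret the exponent, suppose that the outcomes occupy an unknown fraction $1/N$ of the population. Three effects limit the gain.

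- The active part receives about $k/N$ observations before it is located, so sparser signals escape detection. This limits the gain to $(k/N)^\alpha$.
- The outcomes may instead be spread over the whole population, where Theorem 1 applies. This limits the gain to $N^\beta$.
- The outcomes may be randomly thinned, so that most observations are zero even after the active part is found. This limits the gain to $N^\alpha$.

Maximizing the smallest of the three over $N$ gives $k^{\theta(p)}$. The last two effects exchange roles at $p=4/3$, where $\theta$ attains its maximum of $1/8$.

## 5. Applications

**Response-adaptive experiments.** Let the coordinates be the bounded potential outcomes of all subject–treatment pairs. At most one outcome per subject can be observed, and at most $k$ subjects can be enrolled. This is a matroid constraint. By Theorem 1, adaptive enrolment and assignment improve the worst-case error for any vector of linear contrasts by at most a factor of 6.

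**Active least squares.** Let $B$ be the projection onto the column space of a feature matrix, and let $x$ be a label vector bounded in $\ell_2$ or $\ell_\infty$. Theorem 1 shows that requesting all labels in one batch is optimal within a factor of 6, separately for each feature matrix.

**Field surveys.** The number of possibly overlapping clusters needed to cover a sample is a subadditive cost. So is the length of a shortest tour from a depot through the sample. Corollary 4 applies to both.

## 6. Discussion

We have determined the power of adaptive sampling under squared loss on the whole scale of $\ell_p$ balls. A bounded second moment limits the gain to a constant. For $1<p<2$ the gain can be polynomial, with exponent at most $1/8$. These are worst-case statements, and they leave room for larger gains on particular populations.

Three finer questions remain open: the best constant in Theorem 1, the logarithmic factors in Theorem 5, and whether Theorem 1 extends to arbitrary constraints without enlarging them.

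## Appendix A. Preliminaries to the Proofs

We use the minimax theorem in the following form. If $\mathcal C$ is a nonempty convex set and $\mathcal P$ is a nonempty compact convex set in a Euclidean space, then
$$
\inf_{c\in\mathcal C}\max_{z\in\mathcal P}\langle c,z\rangle=\max_{z\in\mathcal P}\inf_{c\in\mathcal C}\langle c,z\rangle. \tag{2}
$$
Mixtures of feasible linear schemes are feasible, so their coefficient matrices in (1) form a convex set. Hence, to prove $L(\mathcal A)\le C$, it suffices to find for each $K\in\mathcal K$ a feasible scheme with $Q(K)\le C^2$.

Let $[g]_t$ denote $g$ clipped to $[-t,t]$. Given vectors $v_1,\dots,v_n$ in a Euclidean space, let $P_S$ be the projection onto the orthogonal complement of ${\rm span}(v_i:i\in S)$.

**Lemma 7.** *Let $Z$ be a standard Gaussian vector, let $g_i=\langle v_i,Z\rangle$, and let $\sigma_i$ be independent uniform signs, independent of $Z$. For constants $\lambda,M>0$ and $c_i\in\mathbb R$, run any procedure, with an independent seed, on*
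$$
x_i=\lambda[g_i]_{M\|v_i\|}+c_i\sigma_i .
$$
*Let $\mathcal F$ be generated by the seed, $A$, and $(g_i,\sigma_i)_{i\in A}$. Put $D_i=\mathbb P(|g_i|\le M\|v_i\|\mid\mathcal F)$ and $\pi_i=\mathbb P(i\in A)$. Then*
$$
\mathbb E\|\hat\mu-Bx\|^2\ge\lambda^2\,\mathbb E\Big\|\sum_iD_i\,b_i\otimes P_Av_i\Big\|^2+\sum_ic_i^2(1-\pi_i)\|b_i\|^2 .
$$

*Proof.* Fix the seed and a set $S$. If a run reads exactly $S$, so does the run on any input that agrees with it on $S$. Thus the event $\{A=S\}$ is determined by $(g_i,\sigma_i)_{i\in S}$. On this event, conditioning on $\mathcal F$ amounts to conditioning on these variables.

Let $(e_l)$ be an orthonormal basis of the range of $P_S$, and let $\zeta_l=\langle e_l,Z\rangle$. The variables $\zeta_l$ and $\sigma_j$, $j\notin S$, are centered, orthonormal, and independent of $(g_i,\sigma_i)_{i\in S}$. Gaussian integration by parts and independence give
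$$
\mathbb E[\zeta_lBx\mid\mathcal F]=\lambda\sum_iD_i\langle e_l,v_i\rangle b_i,\qquad\mathbb E[\sigma_jBx\mid\mathcal F]=c_jb_j .
$$
The estimate $\hat\mu$ is $\mathcal F$-measurable, so it is conditionally orthogonal to all these variables. Apply Bessel's inequality conditionally to $Bx-\hat\mu$ and take expectations. ∎

The next lemma is a property of pivotal sampling (Deville and Tillé, 1998) and of randomized rounding in matroid polytopes (Chekuri et al., 2010). We include the short argument.

**Lemma 8.** *Let $\pi$ lie in the convex hull of the indicator vectors of the independent sets of a matroid. There is a random independent set $\tilde A$ with $\mathbb E\mathbf 1_{\tilde A}=\pi$ and ${\rm Cov}(\mathbf 1_{\tilde A})\preceq2\,{\rm diag}(\pi_i(1-\pi_i))$.*

*Proof.* Adjacent vertices of this polytope differ in at most two coordinates (Schrijver, 2003, Chapter 40). Start at $\pi$. If the current point is not a vertex, take the smallest face containing it and an edge of that face. Consider the maximal segment in the face that passes through the point and is parallel to the edge. Move to one of its endpoints, with probabilities that preserve the mean.

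Each move lowers the dimension of the face, so this martingale reaches a vertex $\mathbf 1_{\tilde A}$ within $n$ steps. Each increment $\Delta$ has at most two nonzero coordinates, so $\Delta\Delta^\top\preceq2\,{\rm diag}(\Delta_i^2)$. Summing expectations bounds the covariance by twice its diagonal. ∎

## Appendix B. Proofs for Section 3

In both proofs we fix a procedure feasible for $\mathcal A$ with worst-case error $R$, and a matrix $K\in\mathcal K$. At the end we apply (2) and let $R$ decrease to $R_{\rm ad}(\mathcal A)$.

### B.1 Proof of Theorem 1

**The simulated run.** Write $K_{ij}=\langle u_i,u_j\rangle$ with $u_i\in\mathbb R^n$, and let $t_i=K_{ii}$. With $(e_i)$ the standard basis, set
$$
v_i=(u_i,\sqrt{t_i}\,e_i)/\sqrt2\in\mathbb R^{2n},
$$
so that $\|v_i\|^2=t_i$. Apply Lemma 7 with $\lambda=1/2$, $M=1$, and $c_i=\sqrt{t_i}/2$. Then $|x_i|\le\sqrt{t_i}$, so $x\in\mathcal X$, and
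$$
4R^2\ge\mathbb E\Big\|\sum_iD_ib_i\otimes P_Av_i\Big\|^2+\sum_it_i(1-\pi_i)\|b_i\|^2. \tag{3}
$$
Each $(I-P_A)v_j$ is a linear combination of $(v_i)_{i\in A}$. Hence there are bounded random vectors $w_i$, zero for $i\notin A$, such that
$$
\sum_iD_ib_i\otimes P_Av_i=\sum_ir_i\otimes v_i,\qquad r_i:=D_ib_i-w_i .
$$
The squared norm of this tensor is $\frac12\|\sum_ir_i\otimes u_i\|^2+\frac12\sum_it_i\|r_i\|^2$.

**Averaging the weights.** Let $\kappa=\mathbb P(|N(0,1)|\le1)>2/3$, and put $m_i=\mathbb Ew_i/\kappa$ and $\rho_i^2=\mathbb E\|r_i\|^2$. If $t_i>0$, then $\mathbb ED_i=\kappa$, and so $\mathbb Er_i=\kappa(b_i-m_i)$. If $t_i=0$, then $u_i=0$. Jensen's inequality and (3) therefore give
$$
8R^2\ge\kappa^2\Big\|\sum_i(b_i-m_i)\otimes u_i\Big\|^2+\sum_it_i\big[\rho_i^2+2(1-\pi_i)\|b_i\|^2\big]. \tag{4}
$$
Since $w_i=(D_ib_i-r_i)\mathbf 1\{i\in A\}$ and $0\le D_i\le1$, we have $\kappa\|m_i\|\le\pi_i\|b_i\|+\sqrt{\pi_i}\rho_i$. In particular $m_i=0$ when $\pi_i=0$, and we read $0/0$ as $0$. By the Cauchy–Schwarz inequality,
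$$
\kappa^2\|m_i\|^2\frac{1-\pi_i}{\pi_i}\le(1-\pi_i)(1+\pi_i)(\|b_i\|^2+\rho_i^2)\le\rho_i^2+2(1-\pi_i)\|b_i\|^2 .
$$
Substituting in (4), we obtain
$$
\Big\|\sum_i(b_i-m_i)\otimes u_i\Big\|^2+\sum_it_i\|m_i\|^2\frac{1-\pi_i}{\pi_i}\le\frac{8R^2}{\kappa^2}\le18R^2. \tag{5}
$$

**The non-adaptive scheme.** The vector $\pi$ is an average of indicators of independent sets. Draw $\tilde A$ from Lemma 8 and use the weights $m_i\mathbf 1\{i\in\tilde A\}/\pi_i$, which have mean $m_i$. The squared bias in $Q(K)$ is the first term of (5). By the covariance bound, the variance is at most twice the second term. Thus $Q(K)\le36R^2$. ∎

### B.2 Proofs of Theorem 3 and Corollary 4

Write $K_{ij}=\langle v_i,v_j\rangle$, and apply Lemma 7 with $\lambda=1/M$ and $c_i=0$. The simulated input lies in $\mathcal X$, so $A\in\mathcal A$ and
$$
\mathbb E\Big\|\sum_iD_ib_i\otimes P_Av_i\Big\|^2\le M^2R^2. \tag{6}
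$$
Independently, draw $(A',w')$ from a linear scheme feasible for $\mathcal A'$, whose error function $Q'$ is at most $L'^2$ on $\mathcal K$.

We sample $A\cup A'$ and write $P=P_{A\cup A'}$. As in Appendix B.1, there are weights on this sample whose error tensor is $\sum_ib_i\otimes Pv_i$. Since $Pv_i=0$ for $i\in A'$,
$$
\sum_ib_i\otimes Pv_i=\sum_iD_ib_i\otimes Pv_i+\sum_i(b_i-w_i')\otimes(1-D_i)Pv_i. \tag{7}
$$
We have $P=PP_A$. By (6), the first term on the right has root mean square at most $MR$.

Removing $P$ from the second term cannot decrease its norm. By independence, its mean square is then $Q'(K')$, where
$$
K'_{ij}=\mathbb E[(1-D_i)(1-D_j)]\,K_{ij}.
$$
This is the Gram matrix of the random vectors $(1-D_i)v_i$ in $L_2$. Moreover, $\mathbb E(1-D_i)^2\le\mathbb P(|g_i|>M\|v_i\|)\le e^{-M^2/2}$. Hence $e^{M^2/2}K'\in\mathcal K$ and $Q'(K')\le e^{-M^2/2}L'^2$.

The triangle inequality in (7) gives $Q(K)^{1/2}\le MR+e^{-M^2/4}L'$. Letting $L'$ decrease to $L(\mathcal A')$ proves Theorem 3.

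For Corollary 4, take $M=2\sqrt{\log(2\Lambda)}$. Subadditivity gives $\mathcal A_{k/2}\vee\mathcal A_{k/2}\subset\mathcal A_k$, so
$$
L(\mathcal A_k)\le M\psi(k/2)+(2\Lambda)^{-1}L(\mathcal A_{k/2}).
$$
All values of $L$ are at most $L(\{\emptyset\})<\infty$. Iterating,
$$
L(\mathcal A_k)\le M\sum_{j\ge0}(2\Lambda)^{-j}\Lambda^{j+1}\psi(k)=2M\Lambda\psi(k).\qquad∎
$$

## Appendix C. Proofs for Section 4

Here $\mathcal X$ is the unit ball of $\ell_p^n$, $p'$ is the conjugate exponent, and $\lesssim$ hides constants that depend only on $p$.

### C.1 Lemmas

Fix a procedure that reads at most $k$ coordinates and has worst-case error at most $R>0$. On inputs outside $\mathcal X$, we also stop it after at most $k$ readings. Let $\pi_i$ be the probability that it reads $i$ on the input $x=0$, and let $\pi(S)=\sum_{i\in S}\pi_i$. Thus $\pi([n])\le k$.

At most $2k$ indices have $\pi_i>1/2$. Our non-adaptive procedure reads all of them and computes their contribution to $Bx$ exactly. We remove them from the population by giving the adaptive procedure the value zero there. We may therefore assume that $\pi_i\le1/2$ for all $i$, and we have $k$ observations left to spend.

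**Lemma 9.** *If $x$ is supported on $S$, then $\|Bx\|\le\sqrt2R\,(1+4\pi(S))^\alpha\|x\|_p$. In addition, $\|b_i\|\le\sqrt2R$ for every $i$.*

*Proof.* First let $\pi(S)\le1/2$ and $\|x\|_p=1$. With probability at least $1/2$, the run on $0$ avoids $S$. For such seeds, the runs on $x$ and $-x$ return the same estimate, and their squared errors sum to at least $2\|Bx\|^2$. Hence $\|Bx\|^2\le2R^2$. This covers singletons.

For general $S$, start from singletons and repeatedly merge two parts of mass at most $1/4$. This yields $J\le1+4\pi(S)$ parts $S_l$, each of mass at most $1/2$. Hölder's inequality gives $\sum_l\|x_{S_l}\|_p\le J^\alpha\|x\|_p$. ∎

In particular,
$$
\sup_{x\in\mathcal X}\|Bx\|\le\sqrt2R(5k)^\alpha. \tag{8}
$$
For $p=1$ this proves Theorem 5(i), using the estimate zero on the remaining coordinates. From now on, $1<p<2$.

**Lemma 10.** *For $1/k\le\varepsilon\le1$, the set $B\mathcal X$ can be covered by $\exp(C\varepsilon k\log(2k))$ Euclidean balls of radius $CR\varepsilon^{-\alpha}$, where $C$ is universal.*

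*Proof.* We first discretize. Given $x\in\mathcal X$, set to zero the coordinates in $S=\{i:|x_i|^p>\varepsilon\pi_i\}$. Since $\pi(S)\le1/\varepsilon$, Lemma 9 shows that $Bx$ moves by at most $\sqrt{10}R\varepsilon^{-\alpha}$.

Round each remaining coordinate toward zero to a multiple of $(\varepsilon\pi_i)^{1/p}/k^2$. The rounding error has $\ell_p$ norm at most $1/k$, so by (8) it moves $Bx$ by at most $\sqrt{10}R$. The resulting vectors form a set $\mathcal Y\subset\mathcal X$. On this set $|y_i|^p\le\varepsilon$, and each coordinate takes at most $2k^2+1$ values.

We next thin the input. Let $\eta_i$ be independent Bernoulli$(\varepsilon)$ variables. For $y\in\mathcal Y$, run the procedure on $z_i=\varepsilon^{-1/p}\eta_iy_i/8$. Then $\mathbb E\|z\|_p^p\le1/8$ and $\mathbb EBz=\varepsilon^\alpha By/8$. Using $\|b_i\|^2\le2R^2$ and $\sum_iy_i^2\le\varepsilon^{2/p-1}$,
$$
\mathbb E\|Bz-\mathbb EBz\|^2\le\frac{\varepsilon^{1-2/p}}{64}\sum_i\|b_i\|^2y_i^2\le\frac{R^2}{32}.
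$$
Call a reading of $i$ *live* if $\eta_i=1$. Each new reading is live with conditional probability $\varepsilon$, so there are at most $\varepsilon k$ live readings in expectation. Markov's inequality bounds the probabilities of the following events:

- $z\notin\mathcal X$, by $1/8$;
- $\|Bz-\mathbb EBz\|>R$, by $1/32$;
- $z\in\mathcal X$ and $\|\hat\mu-Bz\|>3R$, by $1/9$;
- more than $8\varepsilon k$ live readings, by $1/8$.

With probability at least $1/2$ none of them occurs, and then $\|\hat\mu-\varepsilon^\alpha By/8\|\le4R$. In that case we call $y$ *recovered*.

Take a maximal subset of $\mathcal Y$ whose images under $B$ are more than $64R\varepsilon^{-\alpha}$ apart. Some value of $\eta$ and the seed recovers at least half of its members, and recovered members have distinct outputs. For this value, the run is a decision tree that branches only at live readings, with at most $2k^2+1$ branches each time. The subset therefore has at most $2(2k^2+1)^{8\varepsilon k}$ members. By maximality, their images give the required cover. ∎

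We also use the following published result. Let $\mathcal N(U,V)$ be the least number of translates of $V$ that cover $U$.

**Duality of entropy (Artstein et al., 2004).** *There are universal constants $C_1,C_2$ such that, for every symmetric convex body $U$ in a Euclidean space with unit ball $\mathbb B$, and every $\delta>0$,*
$$
\log\mathcal N(\mathbb B,C_1\delta U^\circ)\le C_2\log\mathcal N(U,\delta\mathbb B), \tag{9}
$$
*where $U^\circ$ is the polar of $U$.*

We apply it in the range of $B$ with $U=B\mathcal X$. Then $U^\circ$ is the unit ball of the norm $\omega\mapsto\|B^\top\omega\|_{p'}$.

### C.2 Proof of Theorem 5(i)

**Reduction to a prior.** Rounding each coordinate toward zero on a fine grid maps $\mathcal X$ into a finite subset of itself and changes $Bx$ arbitrarily little. On that subset, the vectors of mean squared errors of non-adaptive procedures form a convex set. By (2), it suffices to treat an arbitrary finitely supported prior on $\mathcal X$, with a procedure that may depend on the prior.

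Let $a_i=\mathbb E|x_i|^p$, so that $\sum_ia_i\le1$. For $1\le N\le k$, split $x=x'+x''$, where
$$
x_i'=x_i\mathbf 1\{|x_i|^p\le Na_i\}.
$$
Reading $x_i$ reveals $x_i'$. Each index lies in the support of $x''$ with probability at most $1/N$. Lemma 9 and Jensen's inequality, with $2\alpha\le1$, give
$$
\mathbb E\|Bx''\|^2\le2R^2(1+4k/N)^{2\alpha}. \tag{10}
$$
We estimate $Bx''$ by zero and give two estimators of $Bx'$.

**The first estimator.** The matrix $K=\mathbb Ex'x'^\top$ satisfies
$$
K_{ii}\le(Na_i)^{(2-p)/p}a_i=N^{2\beta}a_i^{2/p}.
$$
The box $\prod_i[-a_i^{1/p},a_i^{1/p}]$ lies in $\mathcal X$ and satisfies Assumption 1. Apply Theorem 1 to this box and the matrix $N^{-2\beta}K$. We obtain a linear scheme with at most $k$ observations whose root mean squared error for $Bx'$ under the prior is
$$
\lesssim RN^\beta. \tag{11}
$$

**The second estimator.** We estimate finitely many linear functionals by truncated sums and combine them by chaining, as in uniform mean estimation (Bartl and Mendelson, 2025). The analysis is conditional on $x$.

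Let $l_*=\lfloor\log_2(k/N)\rfloor$ and $\varepsilon_l=2^l/k$. For $0\le l\le l_*$, Lemma 10 and (9) give a set $\Omega_l$ with $\log|\Omega_l|\lesssim2^l\log(2k)$, and for each $\omega\in\mathbb B$ a point $\omega_l\in\Omega_l$, such that
$$
\|B^\top(\omega-\omega_l)\|_{p'}\lesssim R\varepsilon_l^{-\alpha}.
$$
By (8), this also holds for $l=-1$ with $\omega_{-1}=0$. Therefore the sets $F_l=\{B^\top(\omega_l-\omega_{l-1}):\omega\in\mathbb B\}$ satisfy
$$
\log|F_l|\lesssim2^l\log(2k),\qquad\max_{f\in F_l}\|f\|_{p'}\lesssim R\varepsilon_l^{-\alpha}.
$$

Include each $i$ in $A$ independently with probability $q_i=\min(1,ka_i/2)$. Coordinates with $q_i=1$ are known exactly, and those with $q_i=0$ have $x_i'=0$. For the others and $f\in F_l$, let $Y_i=f_ix_i'\mathbf 1\{i\in A\}/q_i$. Since $q_i\ge k|x_i'|^p/(2N)$, Hölder's inequality gives
$$
\sum_i\mathbb EY_i^2\le\frac{2N}k\sum_if_i^2|x_i'|^{2-p}\le\frac{2N}k\|f\|_{p'}^2\le V_l:=\frac{CNR^2\varepsilon_l^{-2\alpha}}{k}
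$$
for a suitable constant $C$.

Put $\lambda_l=\log|F_l|+3\log(2k)$. Estimate $\langle f,x'\rangle$ by its known part plus $\sum_iY_i\mathbf 1\{|Y_i|\le\sqrt{V_l/\lambda_l}\}$. The bias is at most $\sqrt{V_l\lambda_l}$. By Bernstein's inequality, the deviation from the mean exceeds $3\sqrt{V_l\lambda_l}$ with probability at most $2e^{-\lambda_l}$. With probability at least $1-1/k$, all these estimates therefore have error at most
$$
4\sqrt{V_l\lambda_l}\lesssim R\,\varepsilon_l^{\beta}\sqrt{N\log(2k)} .
$$

Let $\phi(\omega)$ be the sum of the estimates along the chain of $\omega$. The error bounds grow geometrically in $l$, and $1/(2N)<\varepsilon_{l_*}\le1/N$. The remainder satisfies $|\langle\omega-\omega_{l_*},Bx'\rangle|\lesssim RN^\alpha$. Since $1/2-\beta=\alpha$, on the same event
$$
\sup_{\omega\in\mathbb B}|\phi(\omega)-\langle\omega,Bx'\rangle|\lesssim RN^\alpha\sqrt{\log(2k)} .
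$$
Return a point $\mu\in B\mathcal X$ that minimizes $\sup_{\omega\in\mathbb B}|\phi(\omega)-\langle\omega,\mu\rangle|$. As $Bx'$ is a candidate, the error is at most twice the last bound.

To respect the budget, read nothing and return zero if $|A|>k$. By Chernoff's bound this has probability at most $e^{-k/6}$. By (8), the squared error is always $\lesssim R^2k$, so the two exceptional events contribute $\lesssim R^2$. The root mean squared error for $Bx'$ is thus
$$
\lesssim RN^\alpha\sqrt{\log(2k)}. \tag{12}
$$

**Balancing the errors.** Use (11) if $p\ge4/3$, where $\gamma=\beta$, and (12) otherwise. Take $N=k^{\alpha/(\alpha+\gamma)}$, so that $N^\gamma=(k/N)^\alpha=k^{\theta(p)}$. Combining with (10) and letting $R$ decrease to $R_{\rm ad}(k)$ completes the proof. ∎

### C.3 Proof of Theorem 5(ii)

**The instance.** For large $k$, set
$$
k_0=\Big\lfloor\frac k{2+2\log_2k}\Big\rfloor,\quad N=\big\lceil k_0^{\alpha/(\alpha+\gamma)}\big\rceil,\quad s=\lfloor k_0/N\rfloor,\quad d=\lceil6k/N\rceil .
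$$
The population consists of $N$ blocks, each a copy of $\{-1,1\}^d$ with the uniform probability measure. Write $x_{j,u}=2^{-d/p}f_j(u)$. Then $x\in\mathcal X$ means $\sum_j\|f_j\|_{L_p}^p\le1$. The estimand is
$$
Bx=(Tf_1,\dots,Tf_N),\qquad Tf:=\mathbb E_u[f(u)u]\in\mathbb R^d .
$$

**Non-adaptive procedures.** With $3k$ non-adaptive observations, some block receives at most $d/2$ of them in expectation. Put $f(u)=\langle\omega,u\rangle$ on that block, with $\omega$ uniform on the unit sphere, and put zero elsewhere. This input is admissible because $\|f\|_{L_p}\le\|f\|_{L_2}=1$, and $Tf=\omega$.

The observations depend only on the projection of $\omega$ onto the span of the points read. By symmetry, its orthogonal component has conditional mean zero, and its expected squared norm is at least $1/2$. Hence $R_{\rm non}(3k)^2\ge1/2$.

**A bound for small supports.** Let $\nu=p'+\log k$. Khintchine's inequality gives $\|\langle\omega,\cdot\rangle\|_{L_\nu}\le\sqrt\nu$ for unit vectors $\omega$. If the support of $f$ has measure $\varepsilon$, two applications of Hölder's inequality yield
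$$
\|Tf\|\le\sqrt\nu\,\|f\|_{L_p}\,\varepsilon^{\alpha-1/\nu}\lesssim\sqrt{\log k}\;\|f\|_{L_p}\max(\varepsilon,1/k)^\alpha. \tag{13}
$$

**Decomposition into levels.** Consider the levels $h=2^lN^{-1/p}\le N^{1/p}$ with $l\ge0$ an integer. There are at most $1+2\log_2k$ of them. Let $f_{jh}=f_j\mathbf 1\{h\le|f_j|<2h\}$.

We estimate the contribution of all other values by zero. By Bessel's inequality, those below $N^{-1/p}$ contribute squared norm at most $N^{1-2/p}=N^{-2\beta}$. Those above the last level occupy measure at most $1/N$ in each block. By (13) and $\sum_j\|f_j\|_{L_p}^2\le1$, they contribute $\lesssim N^{-2\alpha}\log k$.

**The adaptive procedure.** First read $s$ independent uniform points in every block. Then treat each level $h$ as follows. Let $\varepsilon_j$ be the measure of the support of $f_{jh}$, and let $\hat\varepsilon_j$ be its frequency in the first sample. Select the blocks
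$$
J=\{j:\hat\varepsilon_j\ge\tau\},\qquad\tau=(h^pN)^{-1/2}.
$$
For $j\in J$, estimate $Tf_{jh}$ by averaging $f_{jh}(u)u$ over $\lfloor k_0/|J|\rfloor\ge k_0/(2|J|)$ fresh uniform points. For $j\notin J$, estimate it by zero. The first stage and each level use at most $k_0$ readings, so the total is at most $k$.

**The error at one level.** We have $\sum_j\varepsilon_j\le h^{-p}$, so $\mathbb E|J|\le h^{-p}/\tau$ by Markov's inequality. The selected blocks contribute mean squared error at most
$$
\frac{8dh^2}{k_0}\,\mathbb E|J|\sum_j\varepsilon_j\lesssim\frac{h^{2-2p}}{N\tau}\log k=h^{2-3p/2}N^{-1/2}\log k .
$$
By (13) and $\sum_j(h^p\varepsilon_j)^{2/p}\le1$, the other blocks contribute
$$
\lesssim\Big(k^{-2\alpha}+\sum_jh^2\varepsilon_j^2\,\mathbb P(\hat\varepsilon_j<\tau)\Big)\log k .
$$
The terms with $\varepsilon_j<2\tau$ sum to at most $2\tau h^{2-p}=2h^{2-3p/2}N^{-1/2}$. For the remaining terms, Chernoff's bound gives $\mathbb P(\hat\varepsilon_j<\tau)\le e^{-s\varepsilon_j/8}$. They sum to at most
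$$
\sum_j(h^p\varepsilon_j)^{2/p}\,\varepsilon_j^{2\alpha}e^{-s\varepsilon_j/8}\lesssim s^{-2\alpha}.
$$
The quantity $h^{2-3p/2}N^{-1/2}$ is monotone in $h$. It equals $N^{-2\beta}$ at $h=N^{-1/p}$ and $N^{-2\alpha}$ at $h=N^{1/p}$. Each level therefore has mean squared error $\lesssim(N^{-2\gamma}+s^{-2\alpha})\log k$.

Summing root mean squared errors over the levels and the two discarded parts, and using $\theta(p)\le1/8$, we conclude that
$$
R_{\rm ad}(k)\lesssim(N^{-\gamma}+s^{-\alpha})\log^{3/2}k\lesssim k_0^{-\theta(p)}\log^{3/2}k\lesssim k^{-\theta(p)}\log^2k .\qquad∎
$$
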